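\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmP}{\mathrm{P}}
\newcommand{\rmQ}{\mathrm{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\soft}{soft}

\title{Matching a Reachable Distribution under Unknown Feedback\\ via Shift Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal matching asks for an intervention that brings a system to a desired state. Its theory has centered on means in acyclic models. We study entire distributions under nonlinear feedback, modeling the system as the stationary law of an unknown, fully observed diffusion with nondegenerate noise. Suppose that the desired distribution has a known density and is reached by an unknown shift of $\ell_1$ norm at most $R$. We show that $O(R^2/\eps)$ noiseless experiments, which together perturb $O(R^2/\eps)$ variables, match it to relative Fisher information $\eps$. These bounds depend on neither the causal graph nor the number $p$ of variables. With sampling noise, $O(\sigma^2R^2\eps^{-2}\log p)$ samples suffice, where $\sigma^2$ controls the variance of the target's score. For small $\eps$ and large $p$, the numbers of perturbed variables and of samples are optimal up to constants, the latter among learners whose shifts obey the same norm bound. We also show that a desired mean is not enough to work from. On one class of systems, matching the mean takes exponentially many samples, observational ones included, yet polynomially many suffice once the target density is supplied.
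\end{abstract}

\section{Introduction}

A laboratory that wants to convert one cell type into another usually knows its destination well, because cells of the desired type can be profiled in large numbers. It knows much less about the regulatory network that must carry the cells there. That network has thousands of genes, responds nonlinearly, and contains many feedback loops. Each trial can alter only a limited number of genes and returns a noisy snapshot of a population. How much experimentation does the conversion require, and must the effort grow with the network?

\citet{zhang2021} formalized this question as \emph{causal matching}. They solved the case in which the graph is a directed acyclic graph (DAG) with known Markov equivalence class, experiments are noiseless, and only the mean must be matched. They left open entire distributions, cyclic or confounded systems, and finite samples. Their algorithm corrects variables in causal order, so it has nowhere to start when every variable lies on a cycle.

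\textbf{Contributions.} We treat distributions, cycles and finite samples together, in the stationary diffusion model of \citet{lorch2024}. The dynamics are unknown. We assume that all variables are observed, that the noise is nondegenerate, and that every shift leads to a stationary distribution. The desired distribution has a known density and is reached by a shift $a^*$ with $\|a^*\|_1\le R$. Error is measured in relative Fisher information.

Section~\ref{sec:id} gives a substitute for the causal order. Apply a shift $a$ and average the score of the \emph{desired} distribution over the perturbed population. Whatever the dynamics, the resulting vector defines a hyperplane that separates $a$ from $a^*$, with a margin given by the current error. Causal matching thereby reduces to online linear optimization. Section~\ref{sec:alg} derives two strategies from this, and Section~\ref{sec:theory} establishes the following.
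\begin{itemize}
\item In the noiseless setting, error $\eps$ is reached with $O(R^2/\eps)$ experiments on $O(R^2/\eps)$ variables in total (Theorem~\ref{thm:noiseless}). For a sparse $a^*$, a Lipschitz drift and a log-Sobolev target, the error falls geometrically (Corollary~\ref{cor:fast}).
\item Under a variance condition with parameter $\sigma^2$, it is enough to take $O(\sigma^2R^2\eps^{-2}\log p)$ samples, with $O(R^2/\eps)$ perturbation targets per experiment (Theorem~\ref{thm:noisy}).
\item For small $\eps$ and large $p$, the number of perturbed variables is optimal up to a constant. So is the number of samples, among learners whose shifts have $\ell_1$ norm at most $R$ (Theorem~\ref{thm:lower}). The hard instances are linear, so nonlinearity adds nothing to the order of either cost.
\item A learner that sees only the desired mean and samples from the system can need $2^{\Omega(p)}$ samples to match that mean. This happens on systems where our second strategy, given the target density, needs polynomially many (Theorem~\ref{thm:mean}).
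\end{itemize}
Mean matching was introduced as a tractable first case of causal matching. Under feedback, reducing the target to its mean can discard the information that makes the problem tractable.

\subsection{Related Works}

\textbf{Causal Matching.} \citet{shiragur2023} match a mean in a DAG with $O(k\log p\log\omega)$ single-target experiments in expectation, where $k$ is the number of targets of the matching intervention and $\omega$ is the clique number. Their setting is noiseless, assumes faithfulness, and takes the essential graph as input. \citet{zhang2023} give a Bayesian design method for linear DAG models. Our model and input differ from theirs, and our bounds do not imply their guarantees for DAGs.

\textbf{Cyclic Models.} Shifts in linear cyclic models were studied by \citet{rothenhausler2015}. \citet{schkoda2025} shortlist root causes in such models by multiplying a displacement by the precision matrix, which is the Gaussian form of our statistic. \citet{lorch2024} fit stationary diffusions to interventional data. \citet{zweig2025} count the shifts needed to identify a diffusion whose drift is linear with a low-rank interaction term, or is a contractive network in the small-noise regime. Our strategies never estimate the drift.

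\textbf{Steering Stationary Distributions.} \citet{wang2022} optimize over the stationary law of a diffusion whose equations are known, and \citet{floyd2024} study approximate gradient rules for nonequilibrium systems. Moving a parameter along the gradient of a potential is a classical idea in adaptive control \citep{fradkov1979}. The closest analytic precedent is \citet{bogachev2018}, who bound the relative Fisher information of two stationary laws by the squared distance between their drifts. Lemma~\ref{lem:sep} uses the same integration by parts. What we add is the use of that calculation as an experimental oracle: for shifts, it yields a linear constraint on the unknown intervention with a measurable normal vector. The online learning rules that exploit the oracle are standard and are credited in Section~\ref{sec:alg}.

\section{Problem Setup}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm, and $(\nabla\cdot K)_i=\sum_j\partial_jK_{ij}$ for a matrix field $K$. Under a \emph{shift intervention} $a\in\R^p$, the system follows
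\[
dX_t=\big(f(X_t)+a\big)\,dt+\sqrt{2\Gamma(X_t)}\,dW_t .
\]
The nonzero coordinates of $a$ are its \emph{perturbation targets}. The drift $f$ and the symmetric matrix field $\Gamma$ are unknown. Each $f_i$ may depend on all variables, and off-diagonal entries of $\Gamma$ represent shared noise. We call the system \emph{linear} if $f$ is affine with a Hurwitz matrix and $\Gamma$ is constant.

A probability density $\rho$ is \emph{stationary} for a drift $b$ if
\begin{equation}\label{eq:fp}
\nabla\cdot\big(b\rho-\nabla\cdot(\Gamma\rho)\big)=0 .
\end{equation}

\begin{assumption}[Stationarity]\label{as:stat}
The coefficients $f$ and $\Gamma$ are smooth, and $\Gamma(x)\succeq\Id$ for all $x$. For every $a$, the drift $f+a$ has a stationary distribution $\rmP^a$ with $\E_{\rmP^a}(|f|+\|\Gamma\|)<\infty$.
\end{assumption}

Any known positive lower bound on $\Gamma$ can be normalized to $\Id$ by changing the unit of time, which also fixes the unit of the shifts. By elliptic regularity and Harnack's inequality, $\rmP^a$ has a smooth positive density $\rho_a$. The observational distribution is $\rmP=\rmP^0$. We assume no faithfulness, reversibility, contractivity or mixing rate.

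The learner is given a desired distribution $\rmQ$ with density $q=e^{-V}$. We say that $a^*$ \emph{reaches} $\rmQ$ if $\rmQ=\rmP^{a^*}$. More generally, $a^*$ \emph{reaches $\rmQ$ up to $\delta$} if $q$ is stationary for $f+a^*+\Delta$, where $\Delta$ is a smooth vector field with $\sup_x|\Delta(x)|\le\delta$. In the \emph{noiseless} setting, an experiment with shift $a$ reveals $\rmP^a$. In the \emph{noisy} setting, it returns independent samples from $\rmP^a$. Experiments are chosen adaptively.

The error of a shift is the relative Fisher information
\[
J(a)=\E_{\rmP^a}|\xi_a|^2,\qquad \xi_a=\nabla\log(\rho_a/q).
\]
It vanishes exactly when $\rmP^a=\rmQ$. If $\rmQ$ satisfies a log-Sobolev inequality with constant $C$ (Appendix~\ref{app:pre}), then
\begin{equation}\label{eq:lsi}
\mathrm{KL}(\rmP^a\|\rmQ)\le\tfrac C2J(a),\qquad
|\E_{\rmP^a}X-\E_{\rmQ}X|\le W_2(\rmP^a,\rmQ)\le C\sqrt{J(a)} .
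\end{equation}
This condition involves the target alone.

\section{Identifiability}\label{sec:id}

We first describe what one experiment reveals about $a^*$, and then give a family of systems that can be solved explicitly. Appendix~\ref{app:id} contains the proofs.

\subsection{Separation by the Mean Score}

Define $g(a)=\E_{\rmP^a}\,\xi_a\in\R^p$.

\begin{lemma}\label{lem:sep}
Suppose Assumption~\ref{as:stat} holds and $a^*$ reaches $\rmQ$ up to $\delta\ge0$. Then for every $a$, the error $J(a)$ is finite and
\begin{equation}\label{eq:sep}
|g(a)|^2\;\le\;J(a)\;\le\;\ip{a-a^*}{g(a)}+\delta\sqrt{J(a)} .
\end{equation}
Moreover, each shift has only one stationary distribution, and distinct shifts have distinct ones.
\end{lemma}

A reachable target therefore has a unique \emph{matching intervention} $a^*$. For such a target, \eqref{eq:sep} gives $J(0)\le|a^*|^2\le R^2$, so $\eps/R^2$ is the natural relative accuracy. Although $g(a)$ is defined through the unknown density $\rho_a$, measuring it requires no density estimation.

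\begin{lemma}\label{lem:score}
In the setting of Lemma~\ref{lem:sep}, if $\nabla V$ is $\rmP^a$-integrable, then $g(a)=\E_{\rmP^a}\nabla V(X)$. If $\partial_i^2V\le\beta$ everywhere for some $\beta\ge0$, then $\E_{\rmP^a}(\partial_iV)^2\le2\beta+J(a)$.
\end{lemma}

In the noisy setting we use the following condition.

\begin{assumption}[Score Variance]\label{as:var}
$\mathrm{Var}_{\rmP^a}(\partial_iV)\le\sigma^2+J(a)$ for all $i$ and all $a$ with $\|a\|_1\le R$.
\end{assumption}

By Lemma~\ref{lem:score}, it holds with $\sigma^2=2\beta$ whenever $\partial_i^2V\le\beta$ for all $i$. It can thus be checked from the target, before any experiment.

\subsection{Systems with Explicit Responses}

The next lemma specializes a standard parametrization of diffusions with a prescribed stationary law \citep{ma2015}. All our lower bounds are built from it.

\begin{lemma}\label{lem:tilt}
Let $\rho$ be a smooth positive density, $h:\R^p\to\R^p$ a smooth map with invertible Jacobian, and $\Lambda$ a positive diagonal matrix. Suppose that $K=\Lambda(Dh)^{-\top}$ satisfies $v^\top K(x)v\ge|v|^2$ for all $x,v$. Set
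\[
\Gamma=(K+K^\top)/2,\qquad f=K\nabla\log\rho+\nabla\cdot K .
\]
Whenever $\rho\,e^{\ip\theta h}$ is integrable, its normalization is stationary under the shift $\Lambda\theta$.
\end{lemma}

\begin{example}
Consider a DAG model $X=F(X)+\theta+Z$ with $Z\sim\cN(0,\Id)$ and shift values $\theta$. Let $F_i$ depend only on $X_1,\dots,X_{i-1}$ and be smooth with bounded first and second derivatives. The density of $X$ is proportional to $\rho\,e^{\ip\theta h}$, where $h(x)=x-F(x)$ and $\rho$ is the density at $\theta=0$. Take $\Lambda_{ii}=2B^i$ with $B$ large. Since $(Dh)^{-1}$ is bounded and unit lower triangular, $\Lambda^{-1/2}(Dh)^{-1}\Lambda^{1/2}$ is within $1/2$ of $\Id$ in operator norm. Hence $v^\top Kv\ge\frac12v^\top\Lambda v\ge|v|^2$. These DAG models are thus instances of ours, up to the units $\Lambda$ of the shifts, which may be exponentially large.
\end{example}

\section{Algorithms}\label{sec:alg}

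\textbf{Warm-up: Unrestricted Shifts.} Suppose $a^*$ reaches $\rmQ$ and experiments may perturb every variable. By \eqref{eq:sep},
\[
|a-g(a)-a^*|^2\le|a-a^*|^2-J(a).
\]
Along the iteration $a\leftarrow a-g(a)$ started at zero, the errors therefore sum to at most $|a^*|^2$. This does not require $g$ to be a gradient or $J$ to be convex. The iterates are dense, however, and sampling noise would enter through all $p$ coordinates. We remove these defects in turn.

\subsection{Two Sparse Strategies}

\textbf{Threshold Strategy.} This strategy perturbs a variable only after enough evidence for it has accumulated. Let $\soft_\lambda(z)_i=\mathrm{sign}(z_i)\max\{|z_i|-\lambda,0\}$. The procedure $\texttt{Threshold}(\lambda,T)$ starts from $z_1=0$ and repeats the following for $t=1,\dots,T$.
\begin{enumerate}
\item Perform the shift $a_t=\soft_\lambda(z_t)$.
\item Set $z_{t+1}=z_t-g(a_t)$.
\end{enumerate}
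It returns the $a_t$ with the smallest $J(a_t)$. The update is the linearized Bregman iteration \citep{yin2008}, with $g$ in place of a gradient.

\textbf{Reweighting Strategy.} This strategy works from samples and obeys a sparsity constraint $S$. It keeps a weight on each of the $2p$ vectors $\pm Re_i$. The procedure $\texttt{Reweight}(R,S,T,n)$ sets $\eta=1/(8R^2)$, starts from the uniform distribution $w_1$ on these vectors, and repeats the following for $t=1,\dots,T$.
\begin{enumerate}
\item Form $\bar a_t=\sum_vw_t(v)\,v$. Let $a_t$ retain its $S$ entries of largest magnitude and be zero elsewhere.
\item Draw $n$ samples from $\rmP^{a_t}$, and let $\hat g_t$ be the average of $\nabla V$ over them.
\item Set $w_{t+1}(v)\propto w_t(v)\big(1-\eta\ip v{\hat g_t}+\tfrac12\eta^2\ip v{\hat g_t}^2\big)$.
\end{enumerate}
It returns $a_t$ for a uniformly random $t$. This is the exponentiated gradient method \citep{kivinen1997} with a second-order update, in the spirit of \citet{cesa2007} and \citet{catoni2012}. A round costs $n$ evaluations of $\nabla V$ and $O(np)$ further operations.

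\section{Theoretical Results}\label{sec:theory}

Our first bound does not involve the size of the system.

\begin{theorem}\label{thm:noiseless}
Suppose Assumption~\ref{as:stat} holds and $a^*$ reaches $\rmQ$, with $\|a^*\|_1\le R$. Let $T=\lceil3R^2/\eps\rceil$. In the noiseless setting, $\textnormal{\texttt{Threshold}}(R,T)$ returns $\hat a$ with $J(\hat a)\le\eps$, and its $T$ experiments together perturb at most $3T$ distinct variables. If the system is linear, $\hat a$ can be computed from $\rmP$, $\rmQ$ and at most $3T$ single-target experiments.
\end{theorem}

Under further regularity, restarting the strategy recovers the matching intervention itself at a geometric rate.

\begin{corollary}\label{cor:fast}
In the setting of Theorem~\ref{thm:noiseless}, suppose that $a^*$ has at most $k$ perturbation targets, $f$ is $L$-Lipschitz, and $\rmQ$ has log-Sobolev constant $C$. Let $\kappa=LC$ and $0<\eps<R$. Given $k,\kappa,R$, one can find $\hat a$ with at most $k$ targets and $|\hat a-a^*|\le\eps$ using $\lceil48\kappa^2\rceil\lceil\log_2(R/\eps)\rceil$ experiments, each with $O(\kappa^2k)$ targets.
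\end{corollary}

In the noisy setting, each limited resource contributes one term to the error.

\begin{theorem}\label{thm:noisy}
Suppose Assumptions~\ref{as:stat} and~\ref{as:var} hold and $a^*$ reaches $\rmQ$ up to $\delta$, with $\|a^*\|_1\le R$. Every shift used by $\textnormal{\texttt{Reweight}}(R,S,T,n)$ has at most $S$ targets and $\ell_1$ norm at most $R$. Its output satisfies
\[
\E\,J(\hat a)\;\le\;\frac{16R^2\log(2p)}{T}+\frac{4R^2}{S}+\frac{\sigma^2}{4n}+4\delta^2 .
\]
In particular, let $\delta=0$ and $\eps\le\min\{R^2,\sigma^2\}$. Then $J(\hat a)\le\eps$ can be achieved with probability at least $3/4$ using $S=O(R^2/\eps)$ and $nT=O(\sigma^2R^2\eps^{-2}\log(2p))$ samples.
\end{theorem}

Neither the number of perturbed variables in Theorem~\ref{thm:noiseless} nor the number of samples in Theorem~\ref{thm:noisy} can be improved in order. Below, a possibly randomized learner \emph{succeeds} on a family of systems if, on each member, its output has $J(\hat a)\le\eps$ with probability at least $1/2$.

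\begin{theorem}\label{thm:lower}
Let $\sigma>0$ and $320\le R^2/\eps\le\sqrt p$. For each statement below there is a family of linear systems for which it holds. The members satisfy Assumptions~\ref{as:stat} and~\ref{as:var}, have $\|a^*\|_1\le R$, and share the same known $\rmP$ and $\rmQ=\rmP^{a^*}$.
\begin{enumerate}
\item[(a)] A successful noiseless learner perturbs at least $R^2/(36\eps)$ distinct variables in the worst case.
\item[(b)] A successful noisy learner whose experiments and output have $\ell_1$ norm at most $R$ draws at least $\sigma^2R^2\log p/(8100\,\eps^2)$ samples in the worst case.
\end{enumerate}
\end{theorem}

Part (b) imposes no sparsity constraint and allows a new shift for every sample. Some bound on the size of the shifts is needed, since in a linear system huge shifts make sampling noise negligible.

Finally, the target density cannot be replaced by its mean, even if the mean is all that we wish to match.

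\begin{theorem}\label{thm:mean}
There are constants $\eps_1,c>0$ such that for every large even $p$ there is a class of systems with the following properties. Each system satisfies Assumption~\ref{as:stat} and has a reachable target $\rmQ$ with mean zero. Consider the task of finding, with probability at least $1/2$, a shift $\hat a$ with $\|\E_{\rmP^{\hat a}}X\|_\infty<\eps_1$.
\begin{enumerate}
\item[(a)] Given $\nabla V$, \textnormal{\texttt{Reweight}} solves the task on the whole class with $p^{O(1)}$ samples.
\item[(b)] A learner that accesses the system only through samples, and is told only the mean of $\rmQ$, needs at least $2^{cp}$ samples in the worst case. Shifts of any size and support are allowed, and observational samples are counted.
\end{enumerate}
\end{theorem}

The idea of (b) is to let auxiliary variables record the applied shift in their magnitudes, with random signs. Their means then reveal nothing, while feedback from their magnitudes turns the mean constraint into an arbitrary fixed point problem. The upper bounds are proved in Appendix~\ref{app:alg}, and Theorems~\ref{thm:lower} and~\ref{thm:mean} in Appendix~\ref{app:lower}.

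\section{Discussion}

For stationary diffusions, a known and reachable distribution can be matched without learning the causal structure. The cost is governed by the size of the matching intervention and by the regularity of the target. The number of variables enters only through a logarithm in the noisy setting. Theorem~\ref{thm:mean} shows that these guarantees depend on having more of the target than its mean.

\textbf{Limitations and Future Work.} First, the score $\nabla V$ must be known where the perturbed populations lie. If they lie far from the bulk of $\rmQ$, samples of the target may not determine it there. Second, small relative Fisher information need not imply small KL divergence or Wasserstein distance. The log-Sobolev constant in \eqref{eq:lsi} can be very large for multimodal targets. Third, correlated noise is allowed but hidden state variables are not, so general latent confounding remains open. Fourth, each experiment is assumed to reach stationarity. Finally, we have not shown that the number of multi-target experiments, or the number of targets per experiment, is optimal on its own.

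\appendix

\section{Preliminaries}\label{app:pre}

A distribution $\rmQ$ has \emph{log-Sobolev constant} $C$ if $\mathrm{KL}(\nu\|\rmQ)\le\frac C2\E_\nu|\nabla\log(d\nu/d\rmQ)|^2$ for every $\nu$ with a smooth positive density.

\begin{proposition}[\citealp{otto2000,bakry2014}]\label{prop:lsi}
If $\rmQ$ has log-Sobolev constant $C$, then $W_2(\nu,\rmQ)^2\le2C\,\mathrm{KL}(\nu\|\rmQ)$. A Gaussian with covariance at most $\Id$ has constant $1$. A product has the largest constant of its factors. Multiplying the density by a function $\omega>0$ and normalizing multiplies the constant by at most $\sup\omega/\inf\omega$. Taking the image under an $L$-Lipschitz map multiplies it by at most $L^2$.
\end{proposition}

The next result extends a deterministic bound of \citet{hirsch1989} to randomized algorithms.

\begin{proposition}[\citealp{babichenko2016}]\label{prop:brouwer}
There are constants $L_0\ge1$, $\eps_0\in(0,1)$ and $c_0>0$ such that the following holds for all large $d$. Suppose a randomized algorithm queries values of an arbitrary map $\Phi:[0,1]^d\to[0,1]^d$ that is $L_0$-Lipschitz in $\ell_\infty$, and with probability at least $1/2$ outputs $u\in[0,1]^d$ with $\|\Phi(u)-u\|_\infty\le\eps_0$. Then it makes at least $2^{c_0d}$ queries in the worst case.
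\end{proposition}

\section{Proof of Identifiability}\label{app:id}

Fix a smooth, compactly supported $\zeta:\R^p\to[0,1]$ that equals $1$ near the origin. For $m\ge1$ let $\zeta_m(x)=\zeta(x/m)$. Its first and second derivatives are uniformly $O(1/m)$.

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
The first inequality in \eqref{eq:sep} is Jensen's. For the second, put
\[
b=f+a^*+\Delta,\qquad u=a-a^*-\Delta,\qquad \rho=\rho_a,\qquad r=\rho/q,\qquad \xi=\nabla\log r .
\]
The field $u$ is bounded. The current $j=bq-\nabla\cdot(\Gamma q)$ is divergence-free by \eqref{eq:fp}. So is the current of $\rho$, which equals $(b+u)\rho-\nabla\cdot(\Gamma\rho)=rj+\rho(u-\Gamma\xi)$. Hence
\begin{equation}\label{eq:ratio}
j\cdot\nabla r+\nabla\cdot\big(\rho(u-\Gamma\xi)\big)=0 .
\end{equation}

Let $\vartheta:(0,\infty)\to[0,1]$ be smooth with compact support. Define $H$ by $H(0)=H'(0)=0$ and $sH''(s)=\vartheta(s)$. For some constant $c_\vartheta$ we have $0\le H'\le c_\vartheta$, and therefore $0\le H(r)q\le c_\vartheta\rho$.

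Multiply \eqref{eq:ratio} by $H'(r)\zeta_m$ and integrate by parts. Using $\nabla\cdot j=0$, $\nabla H'(r)=\vartheta(r)\xi$ and $\rho H'(r)\xi=q\nabla H(r)$, we obtain
\begin{align*}
\int\zeta_m\vartheta(r)\big(\xi^\top\Gamma\xi-u\cdot\xi\big)\rho
&=\int H(r)\,j\cdot\nabla\zeta_m-\int q\,\nabla H(r)^\top\Gamma\nabla\zeta_m+\int\rho H'(r)\,u\cdot\nabla\zeta_m\\
&=\int H(r)\,q\,\big(b\cdot\nabla\zeta_m+\mathrm{tr}(\Gamma\nabla^2\zeta_m)\big)+\int\rho H'(r)\,u\cdot\nabla\zeta_m .
\end{align*}
For fixed $\vartheta$ the right side is $O(1/m)$, because $|b|+\|\Gamma\|$ is $\rho$-integrable.

Since $\Gamma\succeq\Id$, we have $u\cdot\xi\le\frac12|u|^2+\frac12\xi^\top\Gamma\xi$. Fatou's lemma now gives $\int\vartheta(r)\,\xi^\top\Gamma\xi\,\rho\le\sup|u|^2$. Letting $\vartheta$ increase to $1$ shows that $\xi^\top\Gamma\xi$ is $\rho$-integrable. We may thus use dominated convergence in the displayed identity, first as $m\to\infty$ and then as $\vartheta\uparrow1$. This yields
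\[
J(a)\le\E_{\rmP^a}\,\xi^\top\Gamma\xi=\E_{\rmP^a}\,u\cdot\xi\le\ip{a-a^*}{g(a)}+\delta\sqrt{J(a)} .
\]

If $q$ is any stationary density for $f+a$, this inequality with $a^*=a$ and $\delta=0$ gives $J(a)=0$, so $q=\rho_a$. If $\rho_a=\rho_{a'}$, subtracting the two equations \eqref{eq:fp} gives $(a-a')\cdot\nabla\rho_a=0$. A probability density cannot be constant along a direction, so $a=a'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
We have $\nabla\rho_a=\rho_a(\xi_a-\nabla V)$. If $\nabla V$ is $\rmP^a$-integrable, then $\rho_a$ and $\nabla\rho_a$ are both Lebesgue integrable. Hence $\int\nabla\rho_a=0$, which is the first claim.

The second claim is a coordinatewise form of an estimate of \citet{chewi2022}. Let $A_m^2=\int\zeta_m^2(\partial_iV)^2\rho_a$. Expanding $\int\partial_i(\zeta_m^2\rho_a\partial_iV)=0$ and using Cauchy--Schwarz gives
\[
A_m^2=\int\big(2\zeta_m\,\partial_i\zeta_m\,\partial_iV+\zeta_m^2\,\xi_{a,i}\,\partial_iV+\zeta_m^2\,\partial_i^2V\big)\rho_a
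\le A_m\big(\sqrt{J(a)}+O(1/m)\big)+\beta .
\]
Thus $A_m^2\le(\sqrt{J(a)}+O(1/m))^2+2\beta$, and Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let $\tilde\rho\propto\rho\,e^{\ip\theta h}$. Then $K\nabla\log\tilde\rho=K\nabla\log\rho+\Lambda\theta$, so $(f+\Lambda\theta)\tilde\rho=\nabla\cdot(K\tilde\rho)$. The left side of \eqref{eq:fp} is therefore $\sum_{i,j}\partial_i\partial_j\big((K-\Gamma)_{ij}\tilde\rho\big)$. It vanishes because $K-\Gamma$ is skew-symmetric.
\end{proof}

\section{Analysis of Algorithms}\label{app:alg}

We abbreviate $g_t=g(a_t)$ and $J_t=J(a_t)$.

\subsection{Threshold Strategy}

\begin{lemma}\label{lem:thr}
Suppose Assumption~\ref{as:stat} holds and $a^*$ reaches $\rmQ$. Let $B=|a^*|^2+2\lambda\|a^*\|_1$. Then $\textnormal{\texttt{Threshold}}(\lambda,T)$ satisfies $\sum_{t\le T}J_t\le B$ and perturbs at most $TB/\lambda^2$ distinct variables.
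\end{lemma}

\begin{proof}
Let
\[
\psi(z)=\tfrac12|\soft_\lambda(z)|^2=\max_a\big\{\ip az-\lambda\|a\|_1-\tfrac12|a|^2\big\}.
\]
Its gradient $\soft_\lambda$ is $1$-Lipschitz, so $\psi(z_{t+1})\le\psi(z_t)-\ip{a_t}{g_t}+\frac12|g_t|^2$. Choosing $a=a^*$ in the maximum gives $\psi(z_{T+1})\ge-\sum_t\ip{a^*}{g_t}-B/2$. Since $\psi(z_1)=0$, these bounds and Lemma~\ref{lem:sep} imply
\[
\sum_tJ_t\le\sum_t\ip{a_t-a^*}{g_t}\le\frac B2+\frac12\sum_t|g_t|^2\le\frac B2+\frac12\sum_tJ_t .
\]
This is the first claim. If variable $i$ is perturbed in round $t$, then $\lambda^2<z_{t,i}^2\le T\sum_{s\le T}g_{s,i}^2$. The right sides sum over $i$ to at most $T\sum_sJ_s\le TB$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
For $\lambda=R$ we have $B\le3R^2$. Lemma~\ref{lem:thr} gives $\min_tJ_t\le3R^2/T\le\eps$ and at most $3T$ perturbed variables.

In a linear system, $\rmP^a$ is Gaussian, with a covariance that does not depend on $a$ and a mean that is affine in $a$. So $\rmP^a$ is determined by $\rmP$ and the distributions $\rmP^{e_i}$ with $a_i\ne0$. It suffices to perform the shift $e_i$ when the strategy first perturbs variable $i$.
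\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
Test \eqref{eq:fp} against $x_i\zeta_m(x)$, whose gradient is bounded uniformly in $m$ and whose Hessian is $O(1/m)$. In the limit we get $a=-\E_{\rmP^a}f$. By \eqref{eq:lsi},
\[
|a-a^*|=|\E_{\rmP^a}f-\E_{\rmQ}f|\le L\,W_2(\rmP^a,\rmQ)\le\kappa\sqrt{J(a)} .
\]
Lemma~\ref{lem:sep} gives $J(a)\le|a-a^*|^2$, so $\kappa\ge1$.

Suppose we hold a $k$-sparse $b$ with $|b-a^*|\le r$. Initially $b=0$ and $r=R$. Run \texttt{Threshold} on the system with drift $f+b$, taking $\lambda=r/\sqrt{2k}$ and $T=\lceil48\kappa^2\rceil$. Its matching intervention $a^*-b$ has $\ell_1$ norm at most $\sqrt{2k}\,r$, so $B\le3r^2$. By Lemma~\ref{lem:thr}, each experiment has at most $k+6kT$ targets in the original system, and the best total shift $b'$ satisfies
\[
|b'-a^*|\le\kappa\sqrt{3r^2/T}\le r/4 .
\]
The $k$-sparse vector nearest to $b'$ is within $r/4$ of $b'$, hence within $r/2$ of $a^*$. Repeat this step $\lceil\log_2(R/\eps)\rceil$ times.
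\end{proof}

\subsection{Reweighting Strategy}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
The vector $\bar a_t$ lies in the $\ell_1$ ball of radius $R$, and so does $a_t$. Each discarded entry has magnitude at most $R/S$, so $|a_t-\bar a_t|^2\le R^2/S$. By Lemma~\ref{lem:sep},
\begin{equation}\label{eq:trunc}
J_t\le\ip{\bar a_t-a^*}{g_t}+\Big(\frac R{\sqrt S}+\delta\Big)\sqrt{J_t}
\le\ip{\bar a_t-a^*}{g_t}+\frac{J_t}4+\frac{2R^2}S+2\delta^2 .
\end{equation}
The same lemma gives $J_t\le(2R+\delta)^2$, so $\mathcal J=\E\sum_tJ_t$ is finite.

For real $y$, the numbers $1\pm y+y^2/2$ are positive and have product $1+y^4/4\ge1$. Hence $\log(1-y+y^2/2)\ge-y-y^2/2$. Track the unnormalized weights, starting from $1$, and let $\mathcal W$ be their final sum. Bounding $\mathcal W$ round by round from above, and by the weight of any one $v$ from below, gives
\[
-\sum_t\Big(\eta\ip v{\hat g_t}+\frac{\eta^2}2\ip v{\hat g_t}^2\Big)
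\le\log\mathcal W
\le\log(2p)+\sum_t\Big(-\eta\ip{\bar a_t}{\hat g_t}+\frac{\eta^2}2\sum_{v'}w_t(v')\ip{v'}{\hat g_t}^2\Big).
\]
Given the past, $\hat g_t$ has mean $g_t$ by Lemma~\ref{lem:score}. By Assumption~\ref{as:var}, each of its coordinates has conditional second moment at most $|g_t|^2+(\sigma^2+J_t)/n\le2J_t+\sigma^2/n$. Taking expectations,
\[
\E\sum_t\ip{\bar a_t-v}{g_t}\le\frac{\log(2p)}\eta+\eta R^2\Big(2\mathcal J+\frac{T\sigma^2}n\Big)
=8R^2\log(2p)+\frac{\mathcal J}4+\frac{T\sigma^2}{8n}.
\]
Since $a^*$ is a convex combination of the vectors $v$, the same bound holds with $a^*$ in place of $v$. Together with \eqref{eq:trunc}, this gives
\[
\frac{\mathcal J}2\le8R^2\log(2p)+T\Big(\frac{2R^2}S+\frac{\sigma^2}{8n}+2\delta^2\Big).
\]
The stated bound follows from $\E J(\hat a)=\mathcal J/T$. For the last claim, choose $T,S,n$ so that each of the first three terms is at most $\eps/12$, and apply Markov's inequality.
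\end{proof}

\section{Proof of Worst-case Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Call a matrix $M$ \emph{admissible} if it is invertible and $\ip v{Mv}\ge|Mv|^2$ for all $v$. Given such an $M$ and a vector $a^*$, put $y=Ma^*$. Apply Lemma~\ref{lem:tilt} with $h(x)=M^\top x$, $\Lambda=\Id$ and $\rho=\cN(-\sigma^{-2}y,\sigma^{-2}\Id)$, so that $K=M^{-1}$. This gives a linear system with
\[
\rmP^a=\cN\big(\sigma^{-2}(Ma-y),\,\sigma^{-2}\Id\big),\qquad
\rmQ=\rmP^{a^*}=\cN(0,\sigma^{-2}\Id),\qquad J(a)=|Ma-y|^2 .
\]
Since $\nabla V(x)=\sigma^2x$, both assumptions hold. Systems with the same $y$ have the same $\rmP$ and $\rmQ$.

\begin{proof}[Proof of part (a)]
Let $m=\lfloor R^2/(9\eps)\rfloor\ge8$. We use $2m\le p$ coordinates, written $(x,x')\in\R^m\times\R^m$. On the remaining coordinates every $M_j$ below acts as the identity, and they play no role.

\textbf{The family.} Let $G=\frac2m\one\one^\top-\Id$, which is orthogonal, and let $O(x,x')=(Gx',x)$. For $j\in[m]$, let $\Pi_j$ exchange $x_j$ and $x'_j$. Put
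\[
M_j=\tfrac12(\Id+O\Pi_j),\qquad M_0=\tfrac12(\Id+O).
\]
As $O\Pi_j$ is orthogonal, $\ip v{M_jv}=|M_jv|^2$. Writing $(\tilde x,\tilde x')=\Pi_j(x,x')$, we have
\begin{equation}\label{eq:Mj}
2M_j(x,x')=\Big(x-\tilde x'+\tfrac2m(\one^\top\tilde x')\one,\;\;x'+\tilde x\Big).
\end{equation}
Suppose this vector is zero. Its second block gives $x'_j=0$ and $x'_i=-x_i$ for $i\ne j$. Coordinate $j$ of the first block gives $\one^\top\tilde x'=0$. The other coordinates then give $x_i=0$ for $i\neq j$, and so $x_j=\one^\top\tilde x'=0$. Thus $M_j$ is admissible. For system $j$ take $a^*=R(e_j,0)$. Then $y=M_ja^*=\frac Rm(\one,0)$ does not depend on $j$.

\textbf{No shift suits two systems.} Suppose $a=(x,x')$ has error at most $\eps$ in system $j$. By \eqref{eq:Mj}, the inner product of $M_ja-y$ with $(\one,-\one)$ is $x_j-x'_j-R$, and coordinate $j$ of its second block is $x'_j$. Hence
\[
|x_j-x'_j-R|\le\sqrt{2m\eps},\qquad|x'_j|\le\sqrt\eps .
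\]
If $a$ also has error at most $\eps$ in system $i\ne j$, then coordinate $j$ of the second block of $M_ia-y$ gives $|x_j+x'_j|\le2\sqrt\eps$. These inequalities imply $R\le(4+\sqrt{2m})\sqrt\eps\le\sqrt{8m\eps}<R$, a contradiction.

\textbf{Counting.} Consider a learner that never perturbs more than $s$ distinct variables, and fix its random bits. Answer its experiments as if the matrix were $M_0$. If a shift perturbs neither $x_j$ nor $x'_j$, then $M_j$ and $M_0$ agree on it. So for all but at most $s$ values of $j$, this run is also the run on system $j$, and its output suits at most one of those systems. The success probability, averaged over $j$, is at most $(s+1)/m$. Therefore $s\ge m/2-1\ge R^2/(36\eps)$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $m=\lfloor R^2/(40\eps)\rfloor$. Then $8\le m\le\sqrt p/40$ and $m\ge R^2/(45\eps)$.

\textbf{The family.} Put $w=e_1+\dots+e_m$ and $\gamma=1/(m+1)$. For $m<j\le p$, system $j$ is given by
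\[
M_j=\gamma\big(\Id+we_j^\top-e_jw^\top\big),\qquad a^*=\tfrac R2(e_1+e_j).
\]
The matrix $we_j^\top-e_jw^\top$ is skew-symmetric with norm $\sqrt m$. Hence $|M_jv|^2\le\gamma^2(1+m)|v|^2=\gamma|v|^2=\ip v{M_jv}$, and $M_j$ is admissible. The vector $y=M_ja^*=\frac{\gamma R}2(e_1+w)$ does not depend on $j$.

If $\|a\|_1\le R$ and $a_j\le R/4$, then
\[
\ip w{M_ja-y}=\gamma\Big(\ip wa+ma_j-\tfrac R2(m+1)\Big)\le-\frac{R(m-2)}{4(m+1)}\le-\frac R6 ,
\]
and so $J(a)\ge R^2/(36m)>\eps$. Success on system $j$ therefore requires $\hat a_j>R/4$.

\textbf{Change of measure.} Suppose the learner draws $N\le\sigma^2m^2\log p/(4R^2)$ samples, the $t$-th under shift $a_t$. We may assume that it draws exactly $N$. Let $\mathbb P_j$ be the law of the run on system $j$. Let $\mathbb P_0$ be the law when the samples are generated with $\gamma\Id$ in place of $M_j$ and the same $y$. The squared Mahalanobis distance between the two laws of sample $t$ is
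\[
d_{t,j}^2=\frac{\gamma^2\big(ma_{t,j}^2+\ip w{a_t}^2\big)}{\sigma^2}\le\frac{ma_{t,j}^2+R^2}{m^2\sigma^2}.
\]
Let $\tau_j$ be the largest $t\le N$ with $\sum_{s\le t}a_{s,j}^2\le NR^2/m$. This is a stopping time, because each shift is chosen before its sample is drawn. Moreover,
\[
\sum_{t\le\tau_j}d_{t,j}^2\le\frac{2NR^2}{m^2\sigma^2}\le\tfrac12\log p .
\]
Let $Z_t$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ after $t$ samples. Under $\mathbb P_0$, the process $Z_t^2\exp(-\sum_{s\le t}d_{s,j}^2)$ is a martingale with mean one. Hence $\E_0Z_{\tau_j}^2\le\sqrt p$.

The event $E_j=\{\tau_j<N\}\cup\{\hat a_j>R/4\}$ is determined at time $\tau_j$, and it contains the event of success on system $j$. By Cauchy--Schwarz, $\mathbb P_j(E_j)\le p^{1/4}\,\mathbb P_0(E_j)^{1/2}$.

In any run, $\sum_j\sum_ta_{t,j}^2\le NR^2$ and $\|\hat a\|_1\le R$. So at most $m+4$ of the events $E_j$ occur. By Jensen's inequality, the success probability averaged over $j$ is at most
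\[
p^{1/4}\sqrt{\frac{m+4}{p-m}}\le p^{1/4}\sqrt{\frac{3m}{p}}\le\sqrt{\frac3{40}}<\frac12 .
\]
A successful learner thus needs $N>\sigma^2m^2\log p/(4R^2)\ge\sigma^2R^2\log p/(8100\,\eps^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}

Let $p=2d$, take $L_0,\eps_0,\Phi$ as in Proposition~\ref{prop:brouwer}, and set $\tau=\eps_0/(6L_0)$. Write $[\cdot]$ for coordinatewise clipping to $[0,1]$. Constants in $O(\cdot)$ depend only on $L_0$ and $\eps_0$.

\medskip\noindent\textbf{Step 1: a variable that stores a number in its magnitude.}
Fix a smooth $1$-Lipschitz function $s:\R\to[1,2]$ with $|s(t)-1-[t]|\le\tau$. Fix also a smooth even probability density $\chi$ supported in $[-\tau,\tau]$. With $\varphi$ the standard normal density, define
\[
\pi(y\mid t)=(1-d^{-4})\,\frac{\chi(y-s(t))+\chi(y+s(t))}2+d^{-4}\varphi(y).
\]
This density is even in $y$. The ratio $\omega(t,y)=\pi(y\mid t)/\varphi(y)$ satisfies $d^{-4}\le\omega\le O(1)$ and $|\nabla\omega|=O(1)$.

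For $u,\gamma\in\R$, let $\nu_{u,\gamma}$ be the law of a pair $(U,Y)$ whose density at $(t,y)$ is proportional to
\[
\exp\big(-d^4(t-u)^2/2\big)\,\pi(y\mid t)\,e^{\gamma y}.
\]
Equivalently, it is $\cN(u,d^{-4})\otimes\cN(\gamma,1)$ reweighted by $\omega$. It is also the tilt of $\nu_{0,0}$ by $\exp(d^4ut+\gamma y)$. Under $\nu_{u,0}$ we have $U\sim\cN(u,d^{-4})$ and $Y\mid U\sim\pi(\cdot\mid U)$.

\medskip\noindent\textbf{Step 2: the systems.}
For $y\in\R^d$ let $\phi_0(y)=\Phi\big([\,|y_1|-1],\dots,[\,|y_d|-1]\big)$. For $0<\alpha\le\tau$, let $\phi_\alpha$ be the convolution of $\phi_0$ with a smooth probability density supported in $[-\alpha,\alpha]^d$. Then $\phi_\alpha$ takes values in $[0,1]^d$, is within $L_0\alpha$ of $\phi_0$ in $\ell_\infty$, and has $\|D\phi_\alpha\|\le L_0\sqrt d$ in operator norm.

The class has one system for each pair $(\Phi,\alpha)$. Its variables are
\[
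X=(Z,Y),\qquad Z=U-\phi_\alpha(Y).
\]
Let $\rho$ be the density of $X$ when the pairs $(U_i,Y_i)$ are independent with law $\nu_{0,0}$. Apply Lemma~\ref{lem:tilt} with
\[
h(z,y)=(z+\phi_\alpha(y),\,y),\qquad\Lambda=\mathrm{diag}\big((1+L_0^2d)\Id,\;2\Id\big).
\]
Its hypothesis holds, since for $v=(v_1,v_2)$,
\[
v^\top Kv=(1+L_0^2d)|v_1|^2-2v_1^\top D\phi_\alpha v_2+2|v_2|^2\ge|v|^2 .
\]
Write each shift as $a=\Lambda(d^4u,\gamma)$ with $u,\gamma\in\R^d$. This parametrization does not involve $\Phi$ or $\alpha$. Under $\rmP^a$, the pairs $(U_i,Y_i)$ are independent with laws $\nu_{u_i,\gamma_i}$.

The field $K$ is bounded. Also $\nabla\cdot K=0$, because its only nonconstant block lies in the $z$ columns and depends on $y$ alone. So $f=K\nabla\log\rho$ grows at most linearly. Every $\rmP^a$ has Gaussian tails, and Assumption~\ref{as:stat} follows.

If $\gamma=0$, then $\E Y=0$ and $\E Z=u-\E\phi_\alpha(Y)$. The map $u\mapsto\E\phi_\alpha(Y)$ is continuous from $[0,1]^d$ to itself, so it has a fixed point $u^*$. Take $a^*=\Lambda(d^4u^*,0)$ and $\rmQ=\rmP^{a^*}$. This target has mean zero.

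\medskip\noindent\textbf{Step 3: matching the mean yields a fixed point.}
Under $\nu_{u_i,\gamma_i}$, the conditional mean $\E(Y_i\mid U_i=t)$ is odd and increasing in $\gamma_i$. At $\gamma_i=1$ it equals
\[
\frac{\int y\sinh(y)\,\pi(y\mid t)\,dy}{\int\cosh(y)\,\pi(y\mid t)\,dy}\ \ge\ c_1:=\frac{\sinh(1/2)}{4\cosh3}.
\]
Here we used that $\pi(\cdot\mid t)$ gives mass at least $1/2$ to $\{|y|\ge1/2\}$, and that its non-Gaussian part is supported in $[-3,3]$. Put $\eps_1=\min\{c_1,\tau\}$, and suppose that $\|\E_{\rmP^a}X\|_\infty<\eps_1$. Then $|\gamma_i|<1$ for every $i$.

Under $\nu_{u_i,0}$, with probability $1-O(d^{-4})$ we have both $|U_i-u_i|\le\tau$ and $\big||Y_i|-s(U_i)\big|\le\tau$. These imply
\begin{equation}\label{eq:read}
\big|[\,|Y_i|-1]-[u_i]\big|\le3\tau .
\end{equation}
By symmetry, $e^{\gamma_iY_i}$ has mean at least $1$ under $\nu_{u_i,0}$. The density of $\nu_{u_i,\gamma_i}$ with respect to $\nu_{u_i,0}$ is therefore at most $e^{|Y_i|}$, which has $L^2(\nu_{u_i,0})$ norm $O(1)$. By Cauchy--Schwarz, under $\rmP^a$ the bound \eqref{eq:read} fails with probability $O(d^{-2})$, and $|\E U_i-u_i|=O(d^{-2})$.

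A union bound over $i$ gives $\|\E\phi_\alpha(Y)-\Phi([u])\|_\infty\le4L_0\tau+O(1/d)$. Since $\|\E U-\E\phi_\alpha(Y)\|_\infty<\tau$, for large $d$ we obtain
\[
\big\|[u]-\Phi([u])\big\|_\infty\le\big\|u-\Phi([u])\big\|_\infty\le5L_0\tau+O(1/d)\le\eps_0 .
\]

\medskip\noindent\textbf{Step 4: proof of part (b).}
Suppose a learner solves the task on the whole class with $N$ samples. Fix $\Phi$, and let $E$ be the event that its output $\Lambda(d^4u,\gamma)$ satisfies $\|[u]-\Phi([u])\|_\infty\le\eps_0$. By Step 3, $E$ has probability at least $1/2$ for every $\alpha\in(0,\tau]$.

Now answer each request for a sample by drawing $(U,Y)$ from $\bigotimes_i\nu_{u_i,\gamma_i}$ and returning $(U-\phi_0(Y),Y)$. This costs one query to $\Phi$. For each shift, the density of a true sample converges pointwise, as $\alpha\to0$, to the density of this simulated sample. With the learner's random bits fixed, the same holds for the joint density of all $N$ adaptively drawn samples.

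By Scheff\'e's lemma and bounded convergence over the random bits, $E$ has probability at least $1/2$ in the simulation too. The simulation is thus an $N$-query algorithm for the problem in Proposition~\ref{prop:brouwer}. Hence $N\ge2^{c_0p/2}$.

\medskip\noindent\textbf{Step 5: proof of part (a).}
The following bounds are uniform in $\Phi$ and $\alpha$. First, $\|a^*\|_1\le R:=d^5(1+L_0^2d)$.

Second, by Proposition~\ref{prop:lsi} and the bounds on $\omega$, each $\nu_{u_i^*,0}$ has log-Sobolev constant $O(d^4)$. The map $(U,Y)\mapsto(Z,Y)$ is $(1+L_0\sqrt d)$-Lipschitz, so $\rmQ$ has constant $C=O(d^5)$.

Third, the bounds on $\omega$, $\nabla\omega$ and $D\phi_\alpha$ give $|\nabla V(X)|\le d^{O(1)}(1+|U|+|Y|)$. Each $\nu_{u_i,\gamma_i}$ has density $O(d^4)$ with respect to $\cN(u_i,d^{-4})\otimes\cN(\gamma_i,1)$. So $\E_{\rmP^a}(|U|^2+|Y|^2)\le d^{O(1)}$ whenever $\|a\|_1\le R$, and Assumption~\ref{as:var} holds with $\sigma^2=d^{O(1)}$.

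Apply Theorem~\ref{thm:noisy} with $\eps=(\eps_1/2C)^2$. It uses $p^{O(1)}$ samples, and by \eqref{eq:lsi} its output satisfies $|\E_{\rmP^{\hat a}}X|\le\eps_1/2$ with probability at least $3/4$. \qed

\end{document}
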